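# Relay Power Pricing Before the Channels Are Known: The Worst-Case Efficiency of Bargaining Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a multi-user relay network in which unit prices for relay power are posted from channel statistics alone. The users then observe their channels and bargain over the power. Their states are independent and truthfully known, their utilities are concave, and ties in their demands have probability zero. We ask what fraction of the optimal expected total utility, such as the sum-rate, a bargaining solution guarantees under the best prices.

For routes with at most $d$ relays, the lexicographic Kalai–Smorodinsky bargaining solution (KSBS) guarantees $(1+o(1))\ln\ln d/\ln d$ as $d\to\infty$. No scale-invariant bargaining solution has a better guarantee, even in the leading constant. The Nash bargaining solution (NBS) guarantees at most $6/\sqrt d$. For a single relay, the guarantee of the KSBS is between $0.603$ and $0.606$, while that of the NBS is exactly $1/2$, the lowest possible for a Pareto-optimal solution.

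## I. Introduction

A relay spends its own power on the messages of others, and its users compete for that power. Pricing compensates the relay [1], [2], and bargaining resolves the competition. A designer who uses both has to select a bargaining solution, and needs to know how much network performance the selection costs.

Cao, Zhao, and Jing [3] combine the two tools for a single amplify-and-forward (AF) relay. The relay leads a Stackelberg game by posting a price, and the users divide its power according to the KSBS. With perfect channel state information (CSI), demand never exceeds supply at their optimal price, so there is nothing to bargain over. Bargaining matters when the price does not match the channels. It is observed in [3] that the allocation is then still fair, but the sum-rate is evaluated only by simulation, and the KSBS is not compared with other bargaining solutions.

Without prices, the known comparison favors the NBS. For $N$ users with equal ideal utilities, the NBS retains a fraction of order $1/\sqrt N$ of the optimal total utility in the worst case, and the lexicographic KSBS a fraction of order $1/N$ [4]. Kalai–Smorodinsky fairness between a seller and a buyer is studied in [5], where it constrains the choice of a trading mechanism.

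Prices computed from statistics are studied in the literature on prophet inequalities, in which buyers are served one after another. For one divisible good, [6] obtains the fractions $0.32$ in arbitrary order and $0.42$ in random order. The fraction $1/2$ is obtained in [7] for divisible goods with diminishing returns, a class that excludes the complementary hops of a route. For indivisible goods, one price yields $1-1/e$ for a single item in random order [8], and item prices yield $1/(d+1)$ for bundles of size $d$ [9]. These mechanisms are sequential and truthful. Bargaining is simultaneous and relies on knowledge of the utilities, so they do not determine its efficiency.

In this paper, we analyze pricing followed by bargaining, and find that prices reverse the ranking of [4]. In multi-hop networks, the KSBS is asymptotically optimal among all scale-invariant bargaining solutions. It loses a factor of about $\ln d/\ln\ln d$ in the worst case, whereas the NBS can lose a factor of $\sqrt d/6$. For one relay, we determine the efficiency of the NBS exactly and that of the KSBS to within $0.003$, using an inequality for sums of independent random variables.

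The guarantees hold for any number of users, and they cover the SNR and rate utilities of the AF network in [3]. The networks used for the upper bounds are decode-and-forward (DF) networks with SNR utilities. Unlike in [3], prices are chosen for total utility rather than for sales revenue.

Section II recalls the bargaining solutions, and Section III gives the network and game models. Sections IV and V treat multi-hop and single-relay networks, respectively. Section VI discusses the scope of the results, and Section VII concludes.

## II. Review of Bargaining Games

A player's *gain* is its utility in excess of its disagreement utility. Its *ideal gain* is the largest gain it can obtain. Let $A$ be the set of *active* players, those with positive ideal gain. Dividing each active player's gain by its ideal gain turns the feasible gain vectors into a set $\mathcal U\subseteq[0,1]^A$.

In this paper, a *bargaining solution* is any rule, possibly randomized, that selects a point of $\mathcal U$ given $A$ and $\mathcal U$. This expresses the standard axiom of scale invariance: the outcome does not depend on the unit in which a player measures its gain. We do not require symmetry.

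The NBS [10] maximizes the product of the coordinates. The KSBS [11] selects the largest point with equal coordinates. We use its lexicographic form [12], which maximizes the smallest coordinate, then the second smallest, and so on. The two forms agree when all users share a single relay.

## III. Game Models for Pricing Without CSI

### A. Network Model

There are $N$ users and $M$ relays, and each relay's power is normalized to one. User $i$ receives a service level $x_i\in[0,1]$, which consumes power $a_{ij}x_i$ at Relay $j$ and gives utility $v_i(x_i)$. An allocation is feasible if $\sum_i a_{ij}x_i\le1$ for every $j$.

The vector $\mathbf a_i\in[0,1]^M$ has at most $d$ nonzero entries, which form the user's *route*. The function $v_i$ is continuous, concave, and non-decreasing, with $v_i(0)=0$. The *states* $(\mathbf a_i,v_i)$ are random and independent across users, and $\mathbf E v_i(1)<\infty$. They need not be identically distributed.

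Two examples follow. In both, $Q_i$ is the user's power, $f_i$ is its first-hop channel, and $g_i$ or $g_{ij}$ is the channel leaving a relay.

*Single AF relay.* As in [3], take $a_{i1}=1$. The utility may be the SNR gain
$$\frac{Q_i|f_ig_i|^2x}{|g_i|^2x+Q_i|f_i|^2+1}$$
or the resulting rate gain over the direct link.

*Multi-hop DF relays.* With relay powers $P_{ij}$, the end-to-end SNR is the minimum of $Q_i|f_i|^2$ and the values $P_{ij}|g_{ij}|^2$ along the route. Let $w_i$ be this SNR at full power. The SNR $w_ix$ then requires $a_{ij}=w_i/|g_{ij}|^2$. The utility may be $w_ix$ or $\log(1+w_ix)$. Every state with a linear utility arises in this way.

### B. Game Model and Efficiency

The network operator, as leader, posts prices $\boldsymbol\lambda\ge0$ knowing only the state distributions. The gain of User $i$ is
$$s_i(x)=v_i(x)-(\boldsymbol\lambda\cdot\mathbf a_i)x .$$
Let $x_i^I$ be its smallest maximizer on $[0,1]$, and let $s_i^I=s_i(x_i^I)$ be the ideal gain. After the states are drawn, the active users bargain over feasible allocations with $x_i\le x_i^I$. Inactive users receive nothing.

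We assume *no ties*: for each fixed $\boldsymbol\lambda$, with probability one, either $v_i\equiv0$ or $s_i$ has a unique maximizer. This holds for strictly concave utilities. It also holds for $v_i(x)=w_ix$ when $w_i$ has a density given $\mathbf a_i$. It implies that $x_i^I$ is almost surely continuous in the prices at each given $\boldsymbol\lambda$.

Let $W_B(\boldsymbol\lambda)=\mathbf E\sum_i v_i(x_i)$ under the bargaining solution $B$. Let $\mathrm{OPT}=\mathbf E\max\sum_i v_i(x_i)$, where the maximum is over all feasible allocations with perfect CSI. The *efficiency* of $B$ is
$$\eta_B(d)=\inf\ \sup_{\boldsymbol\lambda\ge0}\frac{W_B(\boldsymbol\lambda)}{\mathrm{OPT}},$$
where the infimum is over all networks above with $\mathrm{OPT}>0$. We write $\eta_B^{\rm single}$ for the infimum over networks with $M=1$.

Two facts are used repeatedly. By concavity,
$$s_i(\alpha x_i^I)\ge\alpha s_i^I,\qquad 0\le\alpha\le1. \tag{1}$$
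Also, $v_i(x)\le s_i^I+(\boldsymbol\lambda\cdot\mathbf a_i)x$ for all $x$. Summing over a feasible allocation gives
$$\mathrm{OPT}\le S+\sum_j\lambda_j,\qquad S\triangleq\sum_i\mathbf E s_i^I. \tag{2}$$
This division of utility into gains and payments is standard in [6]–[9].

## IV. Power Allocation and Pricing in Multi-Hop Networks

Following backward induction, we first analyze the users' game at given prices and then choose the prices. Afterwards we bound what any bargaining solution can achieve.

### A. Relay Power Allocation Based on KSBS

For $k\in[0,1]$, let $y_i(k)$ be the smallest $x$ with $s_i(x)\ge ks_i^I$. By (1),
$$y_i(k)\le kx_i^I\le k. \tag{3}$$
For an active user, $s_i$ is strictly increasing on $[0,x_i^I]$, so $y_i$ is continuous and strictly increasing in $k$.

The KSBS is therefore obtained by the usual progressive filling for max-min fairness. A common level $\kappa$ rises from 0 to 1, and each user that is not yet frozen holds $x_i=y_i(\kappa)$. When a relay runs out of power, the users whose routes contain it are frozen.

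**Lemma 1.** *Let $0<k<1$. Suppose that $\sum_{l\ne i}a_{lj}y_l(k)\le1-k$ for every Relay $j$ on the route of User $i$. Then the KSBS gives $x_i\ge y_i(k)$.*

*Proof:* An inactive user has $y_i(k)=0$, so let User $i$ be active. At any level $\kappa<k$, every other user holds at most $y_l(k)$, and User $i$ holds less than $k$ by (3). No relay on its route is exhausted, so it is not frozen below level $k$. ∎

### B. Relay Power Prices

We set prices to control the power needed for a fraction $k$ of the ideal gains. This can be much less than the fraction $k$ of the ideal demands.

Fix $k\in(0,1)$. For a given state, $y_i(k)$ depends on the prices only through the route price $q=\boldsymbol\lambda\cdot\mathbf a_i$. Denote it by $Y_i(q)$, and define
$$\Psi(\boldsymbol\lambda)=k\sum_j\lambda_j+\sum_i\mathbf E\int_{\boldsymbol\lambda\cdot\mathbf a_i}^{\infty}Y_i(q)\,dq .$$

**Lemma 2.** *The function $\Psi$ is convex and has a minimizer on $\boldsymbol\lambda\ge0$. At a minimizer, for every $j$,*
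$$\sum_i\mathbf E[a_{ij}y_i(k)]\le k,\quad\text{with equality if }\lambda_j>0. \tag{4}$$

*Proof:* As a function of $q$, the ideal gain is Lipschitz with derivative $-x_i^I$ almost everywhere. Hence $\int_0^\infty Y_i\le\int_0^\infty x_i^I\le v_i(1)$. So $\Psi$ is finite and Lipschitz, and it has a minimizer because $\Psi\ge k\sum_j\lambda_j$.

For convexity, it suffices to show that $Y_i$ is non-increasing. Let tildes refer to a route price $\tilde q>q$, and put $y=Y_i(q)$. If $y\ge\tilde x_i^I$, then $Y_i(\tilde q)\le y$ by (3). Otherwise $0<y<\tilde x_i^I$. The ratio $\tilde s_i(x)/s_i(x)=1-(\tilde q-q)x/s_i(x)$ is non-increasing on $(0,\tilde x_i^I]$ by concavity. Thus $\tilde s_i(y)/s_i(y)\ge\tilde s_i^I/s_i^I$, which gives $\tilde s_i(y)\ge k\tilde s_i^I$ and again $Y_i(\tilde q)\le y$.

Next, $Y_i$ is almost surely continuous at $\boldsymbol\lambda\cdot\mathbf a_i$. If $s_i^I>0$, this holds because the concave function $s_i$ is strictly increasing where it first crosses $ks_i^I$. If $s_i^I=0$, it follows from (3) and the continuity of $x_i^I$. Dominated convergence now gives
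$$\partial\Psi/\partial\lambda_j=k-\sum_i\mathbf E[a_{ij}y_i(k)],$$
and (4) is the first-order optimality condition. ∎

**Proposition 1.** *Let $t>e$ and $k=1/(t+1)$. At prices satisfying (4),*
$$W_{\rm KSBS}\ge\frac{1-d(e/t)^t}{t+1}\,\mathrm{OPT}.$$
*Moreover, conditioned on its own state, each user obtains at least $k$ times its ideal gain with probability at least $1-d(e/t)^t$.*

*Proof:* Condition on the state of User $i$. For each $j$, the variables $a_{lj}y_l(k)/k$, $l\neq i$, are independent. They lie in $[0,1]$ by (3), and their means sum to at most one by (4). By the Chernoff bound, their sum exceeds $t$ with probability at most $(e/t)^t$. This is the congestion estimate familiar from randomized rounding [13].

Since $tk=1-k$, Lemma 1 and a union bound over the route show that $x_i\ge y_i(k)$ with probability at least $1-d(e/t)^t$. This proves the second claim and gives
$$W_{\rm KSBS}\ge\big(1-d(e/t)^t\big)\sum_i\mathbf E\,v_i(y_i(k)).$$
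Finally, $v_i(y_i(k))=ks_i^I+(\boldsymbol\lambda\cdot\mathbf a_i)y_i(k)$. By (4) and (2),
$$\sum_i\mathbf E\,v_i(y_i(k))=kS+k\sum_j\lambda_j\ge k\,\mathrm{OPT}.\qquad∎$$

### C. Limits of Bargaining Solutions

We now construct a network in which neither prices nor bargaining can single out the valuable user. The other users need so little power that prices cannot remove them. Yet they all meet at one relay, which makes the normalized bargaining problem symmetric.

**Proposition 2.** *As $d\to\infty$, there are networks with $d$ relays, identically distributed users, and linear utilities in which*
$$W_B(\boldsymbol\lambda)\le(1+o(1))\frac{\ln\ln d}{\ln d}\,\mathrm{OPT}$$
*uniformly over all prices and all bargaining solutions $B$. This remains true if each user is quoted its own price vector and $B$ is tailored to the network and the prices.*

*Proof:* For a large integer $n$, put
$$\epsilon=\frac1{\ln n},\qquad h=\frac\epsilon n,\qquad\gamma=\frac{\epsilon^2}n,\qquad p=\frac{\epsilon^3}n .$$
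Take the largest $n$ with $np^{-n}\le d$. Since $\ln(np^{-n})=(1+o(1))n\ln n$, we have $n=(1+o(1))\ln d/\ln\ln d$.

There are $n$ users, all routed through all $d$ relays. User $i$ draws $w_i$ uniformly from $[1,1+\epsilon]$, and a set $R_i$ containing each relay independently with probability $p$. Independently of these, its type is drawn as follows.

- With probability $h$ it is *high*: $v_i(x)=w_ix$, and $a_{ij}=1$ for all $j$.
- Otherwise it is *low*: $v_i(x)=\gamma w_ix$, with $a_{ij}=1$ for $j\in R_i$ and $a_{ij}=p$ for $j\notin R_i$.

Serving one high user whenever there is one shows that $\mathrm{OPT}\ge1-e^{-\epsilon}$.

Let $\Lambda_i$ be the sum of the prices quoted to User $i$. If $\Lambda_i\ge1+\epsilon$, this user is never both high and active. Otherwise, its expected route price when low is at most $2p\Lambda_i<4p$. By Markov's inequality, that price is below $\gamma$ with probability at least $1-4\epsilon$, and then the user is active. In both cases,
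$$\Pr(i\text{ is high and active})\le h'\Pr(i\text{ is active}),\qquad h'\triangleq\frac h{(1-h)(1-4\epsilon)} .$$
By independence, conditioned on the whole active set $A$, each of its members is high with probability at most $h'$.

Let $\mathcal E$ be the event that some relay belongs to every $R_i$. Then
$$\Pr(\mathcal E^c)=(1-p^n)^d\le e^{-n}.$$
Since utilities are linear, the normalized gain of an active user is $x_i$. On $\mathcal E$, the common relay imposes $\sum_{i\in A}x_i\le1$, and this implies all other power constraints. Thus $\mathcal U$ is the standard simplex on $A$, whatever the types are.

Let $\sigma_i(A)$ be the expected share that $B$ assigns to User $i$ in this simplex, so that $\sum_{i\in A}\sigma_i(A)\le1$. The contribution of high users on $\mathcal E$ is at most
$$(1+\epsilon)\,\mathbf E\sum_{i\in A}\sigma_i(A)\,\mathbf 1\{i\text{ is high}\}\le(1+\epsilon)h'.$$
Low users contribute at most $(1+\epsilon)\gamma$ on $\mathcal E$. The event $\mathcal E^c$ contributes at most $(1+\epsilon)ne^{-n}$. Therefore
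$$\frac{W_B}{\mathrm{OPT}}\le\frac{(1+\epsilon)(h'+\gamma+ne^{-n})}{1-e^{-\epsilon}}=\frac{1+o(1)}n.\qquad∎$$

Under the KSBS, a user is limited by the most congested relay on its route. Under the NBS, conflicts at different relays accumulate.

**Proposition 3.** *For every $d$, $\eta_{\rm NBS}(d)\le6/\sqrt d$.*

*Proof:* Take $d$ relays, and let $w_0,\dots,w_d$ be independent and uniform on $[1,2]$. User 0 has $a_{0j}=1$ for all $j$ and $v_0(x)=w_0x$. User $j\ge1$ uses only Relay $j$, with $a_{jj}=1$. Its utility is $4w_jx/d$ with probability $1/\sqrt d$, and zero otherwise. Then $\mathrm{OPT}\ge3/2$, and Users $1,\dots,d$ contribute at most $6/\sqrt d$ under any allocation.

If $\sum_j\lambda_j\ge2$, User 0 is inactive. Otherwise, some $m>d/2$ relays have price below $4/d$. The number $L$ of active users other than User 0 then dominates a binomial variable with parameters $m$ and $1/\sqrt d$.

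When User 0 is active, the NBS maximizes $x_0(1-x_0)^L$, so $x_0=1/(1+L)$. Since $L$ is independent of $w_0$ and
$$\mathbf E\frac1{1+L}\le\frac{\sqrt d}{m+1}\le\frac2{\sqrt d},$$
User 0 contributes at most $3/\sqrt d$. Hence $W_{\rm NBS}\le9/\sqrt d$ at all prices. ∎

We can now state the main result.

**Theorem 1.** *In the model of Section III, as $d\to\infty$,*
$$\eta_{\rm KSBS}(d)=(1+o(1))\frac{\ln\ln d}{\ln d}\quad\text{and}\quad\sup_B\eta_B(d)=(1+o(1))\frac{\ln\ln d}{\ln d},$$
*where the supremum is over all scale-invariant bargaining solutions. In contrast, $\eta_{\rm NBS}(d)\le6/\sqrt d$.*

*Proof:* For fixed $\delta>0$, take $t=(1+\delta)\ln d/\ln\ln d$ in Proposition 1. Then $d(e/t)^t=d^{-\delta+o(1)}\to0$. Since $\delta$ is arbitrary, the lower bound follows. Propositions 2 and 3 give the upper bounds. ∎

## V. Power Allocation and Pricing in Single-Relay Networks

We return to one relay, with price $\lambda$, and write $a_i$ for $a_{i1}$. Let $D=\sum_ia_ix_i^I$ be the total ideal power demand. We will see that the unsold power is $(1-D)^+$, and that the KSBS gives each user at least $\mathbf E[1/(1+D)]$ times its ideal gain on average. We first relate these two quantities.

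### A. An Inequality for the Total Demand

The idea is to bound $(1-D)^+$ by an expression whose expectation factors over the users. Define
$$F(u)=u-\ln(1+u),\qquad\theta=1.7,\qquad\tau=7/17,\qquad C=e^{F(0.7)}.$$
Let $\nu\in(0,1)$ solve $F(-\nu)=F(0.7)$, so that $Ce^\nu(1-\nu)=1$. Since $F(-0.475)<0.16936<F(0.7)<F(-0.5)$, we have $0.475<\nu<0.5$. With $u(x)=\theta x-0.7$, direct substitution gives
$$1-x=Ce^{-\theta x-F(-u(x))},\qquad0\le x<1. \tag{5}$$

For $u\in[0,1)$, let $w(u)\ge0$ solve $F(w)=F(-u)$. Define
$$\zeta(x)=\begin{cases}\nu x/\tau,&0\le x\le\tau,\\ \nu+w(u(x)),&\tau\le x<1,\end{cases}\qquad\psi(x)=e^{-\theta x-\zeta(x)},\qquad\xi(x)=\zeta(x)\psi(x),$$
and set $\psi(1)=\xi(1)=0$.

**Lemma 3.** *For all $x,x_1,\dots,x_n\in[0,1]$,*
$$\Big(1-\sum_ix_i\Big)^+\le Ce^\nu\Big[(1-\nu)\prod_i\psi(x_i)+\sum_i\xi(x_i)\prod_{l\ne i}\psi(x_l)\Big], \tag{6}$$
$$\psi(x)+\xi(x)\le\frac{1-x}{1+0.7x}. \tag{7}$$

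*Proof:* The functions $F(u/(1-2u/3))$, $F(-u)$, and $F(u/(1-u))$ vanish at zero. Their derivatives are, in this order,
$$\frac u{1-u+4u^3/27}\le\frac u{1-u}\le\frac u{(1-u)^2}.$$
Hence
$$\frac u{1-2u/3}\le w(u)\le\frac u{1-u}. \tag{8}$$
It follows that $w'=u(1+w)/((1-u)w)\ge1+w$ for $u>0$. So for $x>\tau$,
$$x\zeta'(x)-\zeta(x)\ge(0.7+u)(1+w)-\nu-w=(0.7-\nu)+0.7w+[u-(1-u)w]>0 .$$
Thus $\zeta(x)/x$ is non-decreasing.

We also use the following observation twice. If $g'(x)$ equals $x$ times a decreasing function on $[0,b]$, then $g$ attains its minimum on $[0,b]$ at an endpoint.

To prove (6), let $y=\sum_ix_i$. We may assume $y<1$. Put $Z=\sum_i\zeta(x_i)$. Monotonicity of $\zeta(x)/x$ gives $\nu y/\tau\le Z\le\zeta(y)$. The right side of (6) equals $Ce^{-\theta y-F(Z-\nu)}$, so by (5) we need
$$F(Z-\nu)\le F(-u(y)).$$
If $y\ge\tau$, this holds because $0\le Z-\nu\le w(u(y))$. If $y<\tau$, then $Z=\nu y/\tau$. With $\alpha=1-y/\tau$, the claim becomes $g(\alpha)\triangleq F(0.7\alpha)-F(-\nu\alpha)\ge0$. Here $g(0)=g(1)=0$ and
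$$g'(\alpha)=\alpha\Big[\frac{0.49}{1+0.7\alpha}-\frac{\nu^2}{1-\nu\alpha}\Big],$$
so the observation applies.

Inequality (7) is trivial at $x=1$. For $\tau\le x<1$, let $b=\zeta/(1+\zeta)$. Equation (5) reads $1-x=\psi\,(1-\nu+\zeta)/(1-\nu)$, and therefore
$$\psi+\xi=\frac{1-x}{1+\nu b/(1-\nu)} .$$
Since $0.7(1-\nu)/\nu<0.774$, it suffices to show that $b\ge0.774x$. By (8),
$$b\ge1-\frac{1-2u/3}{1.475+u/60}.$$
The right side is concave in $x$. It exceeds $0.322>0.774\tau$ at $x=\tau$, and it exceeds $0.776$ at $x=1$. This proves (7) on $[\tau,1]$.

For $x\le\tau$, put $r=\nu/\tau$. Then (7) is equivalent to $F(rx)+F(0.7x)-F(-x)\ge0$. This holds at $0$ and, as just shown, at $\tau$. The derivative of the left side is
$$x\Big[\frac{r^2}{1+rx}+\frac{0.49}{1+0.7x}-\frac1{1-x}\Big],$$
so the observation completes the proof. ∎

**Lemma 4.** *Let $D$ be a finite sum of independent random variables $X_i\in[0,1]$. If $\mathbf E(1-D)^+\ge0.397$, then $\mathbf E[1/(1+D)]\ge0.603$.*

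*Proof:* *Step 1: Reduction.* The pair of expectations in the lemma is the average, over the law of any one $X_i$, of a continuous curve in the plane. By the Fenchel–Bunt theorem, every point in the convex hull of a connected planar set is a convex combination of two of its points. We can therefore make each $X_i$ in turn two-valued without changing either expectation.

Split off the smaller value of each variable as a separate constant variable, and discard zero variables. Then each $X_i$ equals some $x_i\in(0,1]$ with probability $p_i\in(0,1]$, and is zero otherwise. The hypothesis excludes $x_i=p_i=1$.

*Step 2: Use of the hypothesis.* Define
$$t_i=-\ln\mathbf E\psi(X_i)-\frac{\mathbf E\xi(X_i)}{\mathbf E\psi(X_i)} .$$
Take expectations in (6), factor out $\prod_i\mathbf E\psi(X_i)$, and use $1-\nu+z\le e^{z-\nu}$. This gives $\mathbf E(1-D)^+\le Ce^{-\sum_it_i}$. Hence
$$\sum_it_i\le\ln(C/0.397)<1.0932. \tag{9}$$

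*Step 3: Comparison for one variable.* Let $T$ be $1.3$ plus a Poisson variable of mean $0.6$, and let
$$\omega(z)=\mathbf Ez^{T-1}=z^{0.3}e^{-0.6(1-z)}.$$
All integrals below are over $z\in(0,1)$. Summing the Poisson series gives
$$\begin{aligned}
H&\triangleq\textstyle\int\omega=\mathbf E[1/T]\in(0.6004,\,0.6005),\\
G&\triangleq\textstyle\int\omega\ln(1/z)=\mathbf E[1/T^2]\in(0.3972,\,0.3973),\\
K&\triangleq\textstyle\int\omega\,(1-z)=\mathbf E[1/(T(T+1))]\in(0.2348,\,0.2349).
\end{aligned}$$
In particular, $G/K<\theta$. We claim that
$$\ell_i\triangleq-\frac1K\int\omega\ln\mathbf Ez^{X_i}\le t_i. \tag{10}$$

Drop the index $i$, and put $\rho=1-\psi(x)$ and $L_m=K^{-1}\int\omega\,(1-z^x)^m$. Expanding in powers of $p$ gives
$$t-\ell=\sum_{m\ge1}\frac{c_mp^m}m,\qquad c_m=\rho^m-m\xi(x)\rho^{m-1}-L_m .$$
If $x=1$, then $c_m=1-L_m\ge0$ for all $m$, and (10) holds.

Let $x<1$, and let $\mathbf E^*$ denote expectation with the law of $T$ reweighted by $1/(KT(T+1))$. Then $\mathbf E^*[1/T]=G/K-1<0.7$. By Jensen's inequality,
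$$1-L_1=(1-x)\,\mathbf E^*\frac1{1+x/T}\ge\frac{1-x}{1+0.7x}.$$
Together with (7), this gives $c_1\ge0$.

The sequence $c_m/\rho^m$ is concave in $m$, since it is an affine sequence minus a positive mixture of geometric sequences. So either all $c_m$ are nonnegative, or they are nonnegative up to some index $m_0$ and negative afterwards. The first case gives (10) at once. In the second case,
$$t-\ell\ge p^{m_0}\sum_m\frac{c_m}m=p^{m_0}\,(\theta-G/K)\,x\ge0 .$$
Here the sum converges absolutely and equals the value of $t-\ell$ at $p=1$. This proves (10).

*Step 4: Conclusion.* Apply the inequality $f\ge\omega\,(1+\ln(f/\omega))$ to $f(z)=\prod_i\mathbf Ez^{X_i}$. By (9) and (10),
$$\begin{aligned}
\mathbf E\frac1{1+D}=\int f&\ge H+0.3G+0.6K-K\sum_i\ell_i\\
&>0.6004+0.3(0.3972)-0.4932(0.2349)>0.603.\qquad∎
\end{aligned}$$

### B. Relay Power Price and Efficiency

As in [6], we choose the price by fixing the expected amount of power sold.

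**Proposition 4.** *We have $\eta^{\rm single}_{\rm KSBS}\ge0.603$. Every Pareto-optimal bargaining solution $B$ has $\eta^{\rm single}_B\ge1/2$.*

*Proof:* A Pareto-optimal solution either meets all ideal demands or exhausts the relay, so it sells $\min(1,D)$. The function $\mathbf E\min(1,D)$ is continuous in $\lambda$. It tends to zero as $\lambda\to\infty$, because $a_ix_i^I\le v_i(1)/\lambda$. For any $\alpha\in(0,1)$, we can thus choose $\lambda$ such that $\mathbf E\min(1,D)\le\alpha$, with equality if $\lambda>0$. The expected payment is then $\alpha\lambda$, and $\mathbf E(1-D)^+\ge1-\alpha$.

Let $D_{-i}=D-a_ix_i^I$, which is independent of the state of User $i$.

For the KSBS, take $\alpha=0.603$. Scaling all ideal demands by $\min(1,1/D)$ is feasible. By (1), the KSBS therefore gives User $i$ a normalized gain of at least $\min(1,1/D)\ge1/(1+D_{-i})$. Since $D_{-i}\le D$, Lemma 4 shows that its expected gain is at least $0.603\,\mathbf Es_i^I$.

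For a general Pareto-optimal solution, take $\alpha=1/2$. If an active User $i$ is below its ideal demand, the relay is exhausted, and $x_i/x_i^I\ge a_ix_i\ge1-D_{-i}$. By (1), its expected gain is at least $\mathbf E(1-D_{-i})^+\,\mathbf Es_i^I\ge\frac12\mathbf Es_i^I$.

In both cases, $W_B\ge\alpha(\lambda+S)\ge\alpha\,\mathrm{OPT}$ by (2). ∎

**Proposition 5.** *We have $\eta^{\rm single}_{\rm NBS}\le1/2$ and $\eta^{\rm single}_{\rm KSBS}<0.606$. Every bargaining solution $B$ has $\eta^{\rm single}_B\le1-1/e$.*

*Proof:* Let $m$ be large, $\delta>0$ small, and $c,\beta\in(0,1]$. We use three kinds of users, with independent uniform weights $w$.

- A *small* user has $a=\beta/m$ and $v(x)=cwax$, with $w\in[1+\delta,1+2\delta]$.
- A *large* user has $a=1$ and $v(x)=cwx$, with $w\in[1,1+\delta]$.
- The *rare* user has $a=1$. With probability $\delta$, it has $v(x)=wx/\delta$ with $w\in[1,1+\delta]$. Otherwise its utility is zero.

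Let $D'$ be the total ideal demand of all users other than the rare one.

*The NBS.* Take $m$ small users with $c=\beta=1$, and the rare user. Then $\mathrm{OPT}\ge2-\delta$. When the rare user is active, the NBS gives it $1-D'$ if $D'\le1-1/m$, and $1/(m+1)$ if $D'=1$. At every price,
$$W_{\rm NBS}\le(1+2\delta)\,\mathbf E[D'+(1-D'+1/m)]=(1+2\delta)(1+1/m).$$
Now let $m\to\infty$ and $\delta\to0$.

*The KSBS.* Take $m$ small users, $m$ large users, and the rare user, with $\beta=0.4$ and $c=0.6505$. Then $\mathrm{OPT}\ge1+(1-\delta)c$. With linear utilities, the KSBS scales all demands equally, so
$$W_{\rm KSBS}\le(1+2\delta)J,\qquad J\triangleq\mathbf E\Big[c\min(1,D')+\frac1{1+D'}\Big].$$
We show that $J\le1+o(1)$ as $m\to\infty$, uniformly in the price.

If $\lambda\ge c(1+\delta)$, then $D'\le0.4$. The bracket is then at most one, because $c(1+D')\le1$.

Otherwise, $D'$ is $0.4$ plus a binomial variable with $m$ trials and some mean $\mu$. If $\mu>m^{1/3}$, then $J\le c+1/\mu<1$ for large $m$. If $\mu\le m^{1/3}$, the binomial law is within total variation distance $\mu^2/m\le m^{-1/3}$ of the Poisson law of mean $\mu$, by Le Cam's inequality. For the Poisson law,
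$$\begin{aligned}
e^\mu(1-J)&=0.6c+\sum_{n\ge0}\Big(1-c-\frac1{1.4+n}\Big)\frac{\mu^n}{n!}\\
&\ge0.0255-0.0672\mu+0.0276\mu^2+0.0203\mu^3+0.0068\mu^4 .
\end{aligned}$$
This polynomial is convex on $\mu\ge0$. At $\mu=0.64$, its value exceeds $0.00025$ and its slope lies in $(0,0.00021)$. Its tangent there is positive on $\mu\ge0$, so $J\le1$. Letting $m\to\infty$ and $\delta\to0$ gives $\eta^{\rm single}_{\rm KSBS}\le1/1.6505<0.606$.

*All solutions.* We adapt the example that limits fixed thresholds in [8]. Take $m$ identically distributed users with $a=1$ and $w$ uniform on $[1,1+\delta]$. Each has utility $wx/\delta$ with probability $\delta/m$, and $(e-2)wx$ otherwise. Then $\mathrm{OPT}\to e-1$ as $m\to\infty$ and $\delta\to0$.

The set $\mathcal U$ is always the simplex on $A$. If each user is active with probability $\mu/m>0$, conditioning on $A$ as in Proposition 2 gives
$$W_B\le(1+\delta)\big(1-(1-\mu/m)^m\big)(e-2+1/\mu)\le(1+\delta)(1+1/m)\,g(\mu),$$
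where $g(\mu)=(1-e^{-\mu})(e-2+1/\mu)$. The last step uses
$$e^{-\mu}-(1-\mu/m)^m\le\mu^2e^{-\mu}/m\le(1-e^{-\mu})/m .$$
The function $e^\mu g'(\mu)=e-2-\int_0^1te^{\mu(1-t)}dt$ is decreasing and vanishes at $\mu=1$. Hence $g\le g(1)=(1-1/e)(e-1)$. ∎

**Theorem 2.** *For single-relay networks in the model of Section III,*
$$\eta^{\rm single}_{\rm NBS}=\tfrac12,\qquad0.603\le\eta^{\rm single}_{\rm KSBS}<0.606 .$$
*No Pareto-optimal bargaining solution has lower efficiency than the NBS, and no scale-invariant bargaining solution has efficiency above $1-1/e$.*

*Proof:* The NBS is Pareto-optimal, so Propositions 4 and 5 give all the claims. ∎

## VI. Discussion

We first consider implementation. With one relay, the operator raises the price until at most $60.3\%$ of the power is sold on average. With several relays, it minimizes the convex function $\Psi$, whose $j$th partial derivative involves only the average power requested from Relay $j$. Neither rule needs instantaneous CSI to set the prices.

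In the AF network of [3], let the utilities be the rate gains. Under any fading that is independent across users and has finite mean rates, this price and the KSBS attain at least $60.3\%$ of the ergodic sum-rate of the optimal allocation with perfect CSI. This holds because adding the direct-link rates to both sides only increases the ratio.

Proposition 1 also extends to parallel AF relays. Let each user have a continuous, non-decreasing, strictly concave utility $V_i$ of the powers from at most $d$ relays, with $V_i(\mathbf 0)=0$ and $\mathbf EV_i(\mathbf 1)<\infty$. Let $\mathbf a_i(\boldsymbol\lambda)$ be its ideal power vector, and let the users bargain over scalings $x_i\mathbf a_i(\boldsymbol\lambda)$ of these vectors.

The left side of (4), denoted by $\rho_j(\boldsymbol\lambda)$, is continuous as in Lemma 2. Since $a_{ij}\le V_i(\mathbf 1)/\lambda_j$, it is below $k$ for large $\lambda_j$. Brouwer's theorem, applied to the map $\lambda_j\mapsto\lambda_j+\rho_j-k$ clipped to a large box, gives prices satisfying (4). Inequality (2) holds with the optimum taken over all power vectors, so the proof of Proposition 1 applies unchanged.

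Next, we consider the leader's objective. An operator that charges each user an advance subscription equal to its expected gain earns exactly $W_B$ in expectation. For such an operator, maximizing revenue and maximizing total utility coincide. We make no claim about prices that maximize sales revenue alone.

Finally, as in [3], we assume that bargaining uses the true channel states, and we do not treat misreporting. Theorem 1 concerns worst cases as $d$ grows, and does not rank the solutions on a particular short route. The exact value of $\eta^{\rm single}_{\rm KSBS}$ and the exact order of $\eta_{\rm NBS}(d)$ remain undetermined.

## VII. Conclusion

We studied relay power that is priced from channel statistics and then divided by bargaining among independent users with concave utilities. On long routes, the lexicographic KSBS has asymptotically the best worst-case efficiency of all scale-invariant bargaining solutions, while the NBS can lose a factor polynomial in the route length. With one relay, the NBS has the lowest efficiency possible for a Pareto-optimal solution, and the efficiency of the KSBS is within five percent of the best possible for a scale-invariant one.
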